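# On learning with a teacher from dependent patterns: a proof by one variance estimate

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary

This note concerns the main theorem of [1], its Theorem 4.1. Patterns in $R^m$ come from two categories with Lipschitz densities. The probabilities of the categories may depend on the past, but they approach fixed limits. From a training sequence one builds a recursive kernel estimate of the Bayes decision function, with bandwidths $h_n\downarrow0$ such that $\sum n^{-2}h_n^{-m}<\infty$. Under some further summability conditions, the theorem asserts that the integrated squared error $I_n$ tends to zero with probability one and in the mean.

The estimate goes back to Wolverton and Wagner [2], who treated independent patterns; see also Yamato [3]. The proof in [1] expands $I_{n+1}$ into six terms and derives a recursive inequality. It then quotes a convergence lemma for almost supermartingales, of the type now associated with Robbins and Siegmund [4]. Recent treatments of recursive kernel estimates also rely on martingale convergence ([5, Chapter 5], [6, Theorem 3]).

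The shortest existing route known to us centres the kernels and regards them as martingale differences $Z_j$ in $L^2(R^m)$. It then applies the strong law for Hilbert-space martingales (cf. [7]). The difficulty lies inside that law, whose proof needs a maximal inequality, the almost sure convergence of $\sum Z_j/j$, and Kronecker's lemma.

We replace these three steps by one application of the Schwarz inequality. In the expansion of $\|Z_1+\dots+Z_n\|^2/n^2$, the diagonal part is bounded by a non-random null sequence. The remaining part has mean zero and variance $O(n^{-2}h_n^{-m})$, **which is exactly the term assumed to be summable**. Hence no martingale convergence theorem, maximal inequality, subsequence or recursive inequality is needed. The argument uses fewer hypotheses than [1], and it also gives $E[I_n^2]\to0$ and $\sum_nP[I_n>\varepsilon]<\infty$.

The ingredients have precedents. Deducing a strong law from summable fourth moments is Cantelli's method. Splitting an integrated squared error into a diagonal part and a martingale is the device of Hall's central limit theorem [8]. For independent samples, moment bounds for this error were used to get almost sure results by Marron and Härdle [9], and bounds for kernel $U$-statistics through the supremum of the density are standard (see [10]). What we add is the observation that a single variance bound suffices under the bandwidth condition and the dependence of [1].

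Section 2 records two elementary lemmas, and Section 3 describes the model. Section 4 proves the main theorem and its consequence for the probability of misclassification. Section 5 is an independent supplement. It proves the convergence theorem of [1] for learning without a teacher, again without martingale convergence, under a variance bound which [1] uses in its proof but omits from its statement.

## § 2. Preliminaries

Integrals are over $R^m$ unless a domain is shown. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(R^m)$, and we use the obvious inequality

$$\|g\|^2\le\|g\|_1\|g\|_\infty. \tag{2.1}$$

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields.

**Lemma 1.** *Let $\zeta_j$ be $\mathcal F_j$-measurable and square integrable, and put $U_n=\sum_{j\le n}(\zeta_j-E[\zeta_j\mid\mathcal F_{j-1}])$. Then $E[U_n]=0$ and $E[U_n^2]\le\sum_{j\le n}E[\zeta_j^2]$.*

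**Proof.** Each summand has conditional mean zero, so it is orthogonal to the earlier ones. Subtracting a conditional mean does not increase the second moment. ∎

**Lemma 2.** *If $\sum_nE[V_n^2]<\infty$, then $V_n\to0$ with probability one.*

**Proof.** The sum $\sum_nV_n^2$ has finite expectation, so it is finite with probability one. ∎

## § 3. The formulation of the problem

The model is that of [1]. At instant $n$, a pattern $x^n\in R^m$ arises from a category $\theta^n\in\{\theta_1,\dots,\theta_s\}$. Let $\mathcal F_n$ be generated by $(x^1,\theta^1),\dots,(x^n,\theta^n)$, with $\mathcal F_0$ trivial. For Borel sets $A$ we assume

$$P[\theta^n=\theta_i,\ x^n\in A\mid\mathcal F_{n-1}]=q_i^{(n)}\int_Af_i^{(n)}(x)\,dx. \tag{3.1}$$

Here $f_i^{(n)}$ is a non-random probability density, and $q_i^{(n)}$ is the conditional probability of $\theta_i$ given the earlier categories. In [1] it is written $q^{(n)}(\theta_i\mid\alpha^{n-1})$.

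When $s=2$, a decision function $d$ assigns $x$ to $\theta_1$ if $d(x)\ge0$, and to $\theta_2$ otherwise. The Bayes decision function at instant $n$ is

$$D_0^{(n)}=q_1^{(n)}f_1^{(n)}-q_2^{(n)}f_2^{(n)}. \tag{3.2}$$

## § 4. Learning with a teacher

As in § 4 of [1], let $s=2$, let $f_i^{(n)}=f_i$ for all $n$, and suppose that the categories are observed. Let $K$ be a probability density on $R^m$ with

$$\kappa=\sup K<\infty,\qquad K^*=\int|y|K(y)\,dy<\infty,$$

and let $h_1\ge h_2\ge\cdots$ be positive numbers tending to zero. Put

$$Y_j(x)=\pm h_j^{-m}K\big((x-x^j)/h_j\big),$$

with the plus sign if $\theta^j=\theta_1$ and the minus sign otherwise. The algorithm (4.3)–(4.5) of [1] computes the average $D_n$ of these functions, and its error is $I_n$:

$$D_n=\frac1n\sum_{j=1}^nY_j,\qquad I_n=\|D_n-D_0^{(n)}\|^2.$$

**Theorem 4.1.** *Assume that*

(i) *$f_1$ and $f_2$ satisfy a uniform Lipschitz condition with constant $C$;*

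(ii) $\sum_nn^{-2}h_n^{-m}<\infty$;

(iii) *there are constants $q_1,q_2$ and numbers $\delta_n\to0$ such that $|q_i^{(n)}-q_i|\le\delta_n$ for all $i$ and $n$.*

*Then*

$$P[\lim I_n=0]=1\qquad\text{and}\qquad\lim E[I_n^\beta]=0\quad\text{for all }0<\beta\le2.$$

*Moreover, $\sum_nP[I_n>\varepsilon]<\infty$ for every $\varepsilon>0$.*

This contains Theorem 4.1 of [1]. That theorem assumes (i) and (ii), and also $n(q_i^{(n)}-q_i)^2\le M_n$ with $\sum M_n<\infty$, which gives (iii) with $\delta_n=(M_n/n)^{1/2}$. Its other hypotheses, $f_i\in L^2$ and $\sum h_n/n<\infty$, need not be assumed.

**Proof.** By (i), both densities are bounded:

$$f_i(x)\le\int K(z)\big(f_i(x-z)+C|z|\big)\,dz\le\kappa+CK^*=:B.$$

Hence (3.1) gives

$$\mu_j(x):=E[Y_j(x)\mid\mathcal F_{j-1}]=\int K(z)D_0^{(j)}(x-h_jz)\,dz,\qquad E\big[\,|Y_j(x)|\mid\mathcal F_{j-1}\big]\le B. \tag{4.1}$$

Put $Z_j=Y_j-\mu_j$ and $S_n=Z_1+\dots+Z_n$, with $S_0=0$. Then

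$$D_n-D_0^{(n)}=\frac{S_n}n+R_n,\qquad R_n=\frac1n\sum_{j=1}^n\big(\mu_j-D_0^{(n)}\big). \tag{4.2}$$

*The term $S_n$.* Both $Y_j$ and $\mu_j$ have $L^1$ norm at most $1$ and supremum norm at most $\kappa h_j^{-m}$. So $\|Z_j\|^2\le4\kappa h_j^{-m}$ by (2.1). Expanding the square,

$$\|S_n\|^2=\sum_{j=1}^n\|Z_j\|^2+2U_n\le4\kappa nh_n^{-m}+2U_n,\qquad U_n=\sum_{j=1}^n\langle S_{j-1},Z_j\rangle. \tag{4.3}$$

By Fubini's theorem, $U_n$ is the sum in Lemma 1 for the bounded variables $\zeta_j=\langle S_{j-1},Y_j\rangle$. In particular $E[U_n]=0$, so $E\|S_n\|^2\le4\kappa nh_n^{-m}$.

Now $|Y_j|$ is a probability density. The Schwarz inequality, followed by conditioning on $\mathcal F_{j-1}$ and (4.1), therefore gives for $j\le n$

$$E[\zeta_j^2]\le E\int S_{j-1}(x)^2\,|Y_j(x)|\,dx\le B\,E\|S_{j-1}\|^2\le4\kappa B\,nh_n^{-m}.$$

Lemma 1 yields $E[U_n^2]\le4\kappa B\,n^2h_n^{-m}$, and so by (ii)

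$$\sum_nE\big[(U_n/n^2)^2\big]\le4\kappa B\sum_nn^{-2}h_n^{-m}<\infty. \tag{4.4}$$

*The term $R_n$.* The function $D_0^{(j)}$ is Lipschitz with constant $C$, so $\|\mu_j-D_0^{(j)}\|_\infty\le CK^*h_j$ by (4.1). By (iii), $\|D_0^{(j)}-D_0^{(n)}\|_\infty\le2B(\delta_j+\delta_n)$. Since averages of a null sequence tend to zero,

$$\|R_n\|_\infty\le r_n:=\frac1n\sum_{j=1}^n\big(CK^*h_j+2B\delta_j\big)+2B\delta_n\longrightarrow0.$$

Also $\|R_n\|_1\le2$, so $\|R_n\|^2\le2r_n$ by (2.1).

*Conclusion.* From (4.2) and (4.3),

$$I_n\le\frac{2\|S_n\|^2}{n^2}+2\|R_n\|^2\le\frac{4|U_n|}{n^2}+c_n,\qquad c_n=\frac{8\kappa}{nh_n^m}+4r_n. \tag{4.5}$$

The constants $c_n$ tend to zero, because $n^{-1}h_n^{-m}\le\sum_{k\ge n}k^{-2}h_k^{-m}\to0$. Thus (4.4) and Lemma 2 give $I_n\to0$ with probability one. By (4.4) and (4.5) we also have $E[I_n^2]\to0$, and hence $E[I_n^\beta]\le(E[I_n^2])^{\beta/2}\to0$. Finally, once $c_n\le\varepsilon/2$, Chebyshev's inequality gives $P[I_n>\varepsilon]\le64\varepsilon^{-2}E[(U_n/n^2)^2]$, which is summable. ∎

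The consequence for classification, Theorem 4.2 of [1], follows by the truncation used there. With the category probabilities of instant $n$, a decision function $d$ has probability of misclassification

$$P_n(d)=q_1^{(n)}\int_{\{d<0\}}f_1+q_2^{(n)}\int_{\{d\ge0\}}f_2=q_1^{(n)}-\int_{\{d\ge0\}}D_0^{(n)}.$$

**Theorem 4.2.** *If $I_n\to0$ with probability one, then $P_n(D_n)-P_n(D_0^{(n)})\to0$ with probability one.*

**Proof.** The difference is the integral of $|D_0^{(n)}|$ over the set where the two rules disagree. On that set $|D_0^{(n)}|\le|D_n-D_0^{(n)}|$. Hence, for every ball $A$,

$$0\le P_n(D_n)-P_n(D_0^{(n)})\le\big(\mathrm{vol}(A)\,I_n\big)^{1/2}+\int_{R^m\setminus A}(f_1+f_2).$$

Let $n\to\infty$, and then let $A$ increase to $R^m$. ∎

## § 5. Learning without a teacher

Now $s$ is arbitrary, the categories are not observed, and the densities $f_i^{(n)}\in L^2$ are known. Let $f^{(n)}$ and $q^{(n)}$ be the columns with entries $f_i^{(n)}$ and $q_i^{(n)}$, and let $\mathbf 1$ be the column of ones. Let $W_n$ be the Gram matrix $(\langle f_i^{(n)},f_k^{(n)}\rangle)$. When $W_n$ is invertible, the statistic and the algorithm of [1, § 5] are, in matrix form,

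$$F^{(n)}=W_n^{-1}\big(f^{(n)}(x^n)-\lambda_n\mathbf 1\big),\qquad\lambda_n=\frac{\mathbf 1^TW_n^{-1}f^{(n)}(x^n)-1}{\mathbf 1^TW_n^{-1}\mathbf 1},$$

$$g^{(n)}=(1-\gamma_n)g^{(n-1)}+\gamma_nF^{(n)},\qquad g^{(0)}=0,$$

where $\gamma_n\ge0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

By (3.1), $E[f^{(n)}(x^n)\mid\mathcal F_{n-1}]=W_nq^{(n)}$. Hence $\lambda_n$ has conditional mean zero, and the target (5.5) of [1] is simply

$$E[F^{(n)}\mid\mathcal F_{n-1}]=q^{(n)}. \tag{5.1}$$

Fix $N$ such that $\gamma_n\le1$ for $n>N$. We need two lemmas, the first of which is standard.

**Lemma 3.** *If $a_n\ge0$, $e_n\to0$ and $a_n\le(1-\gamma_n)a_{n-1}+\gamma_ne_n$ for $n>N$, then $a_n\to0$.*

**Proof.** Let $\varepsilon>0$. For large $n$ we have $e_n\le\varepsilon$, and so $(a_n-\varepsilon)^+\le(1-\gamma_n)(a_{n-1}-\varepsilon)^+$. Since $\sum\gamma_n=\infty$, it follows that $(a_n-\varepsilon)^+\to0$. ∎

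The second lemma is also a known fact. Our proof combines Etemadi's reduction to one-sided variables [11] with a variant of a lemma on slowly changing sequences of Alber, Iusem and Solodov [12].

**Lemma 4.** *Let $\xi_n$ be $\mathcal F_n$-measurable, with $E[\xi_n\mid\mathcal F_{n-1}]=0$ and $E[\xi_n^2\mid\mathcal F_{n-1}]\le\sigma^2$. Put $z_N=0$ and $z_n=(1-\gamma_n)z_{n-1}+\gamma_n\xi_n$ for $n>N$. Then $z_n\to0$ with probability one and in mean square.*

**Proof.** By scaling, take $\sigma=1$. The variable $\xi_n$ is the difference of the two variables $\xi_n^\pm-E[\xi_n^\pm\mid\mathcal F_{n-1}]$. These satisfy the same hypotheses and are at least $-1$. By linearity we may therefore assume $\xi_n\ge-1$, so that $z_n\ge-1$.

Orthogonality gives $E[z_n^2]\le(1-\gamma_n)E[z_{n-1}^2]+\gamma_n^2$, so $E[z_n^2]\to0$ by Lemma 3. Summing the same inequality gives $\sum\gamma_nE[z_{n-1}^2]\le\sum\gamma_n^2$. Hence $\sum\gamma_nz_{n-1}^2<\infty$ with probability one.

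Fix an outcome for which this sum is finite, and put $w_n=\min(z_n,1)$. Then $|w_n|\le\min(1,|z_n|)$ and $w_n\ge w_{n-1}-2\gamma_n$. Cubing,

$$w_n^3\ge w_{n-1}^3-t_n,\qquad t_n=6\gamma_nw_{n-1}^2+20\gamma_n^2,\qquad\sum t_n<\infty.$$

Thus $w_n^3+\sum_{N<k\le n}t_k$ is non-decreasing and bounded, so $w_n$ converges. Its limit is zero, because $\sum\gamma_nw_{n-1}^2<\infty$ while $\sum\gamma_n=\infty$. Therefore $z_n\to0$. ∎

**Theorem 5.1.** *Assume that, for all $i$ and $n$,*

(i) $\det W_n\ne0$;

(ii) *$|q_i^{(n)}-q_i|\le\delta_n$, for constants $q_i$ and numbers $\delta_n\to0$;*

(iii) *$\mathrm{Var}[F_i^{(n)}\mid\mathcal F_{n-1}]\le\sigma^2$, for a constant $\sigma$.*

*Then $u_i^{(n)}=g_i^{(n)}-q_i^{(n)}$ tends to zero with probability one, and $E|u_i^{(n)}|^{2\beta}\to0$ for all $0<\beta\le1$.*

Conditions (i) and (ii) follow from the hypotheses of Theorem 5.1 of [1]. Condition (iii) is not listed there, but it is invoked at (5.12) of [1].

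**Proof.** Fix $i$. By (5.1) and (iii), Lemma 4 applies to $\xi_n=F_i^{(n)}-q_i^{(n)}$. For $n>N$, the remainder $b_n=g_i^{(n)}-q_i-z_n$ satisfies

$$b_n=(1-\gamma_n)b_{n-1}+\gamma_n\big(q_i^{(n)}-q_i\big).$$

Apply Lemma 3, with $e_n=\delta_n$, to $|b_n|$ and to $(E[b_n^2])^{1/2}$. It follows that each of the three terms of

$$u_i^{(n)}=z_n+b_n+\big(q_i-q_i^{(n)}\big)$$

tends to zero with probability one and in mean square. The lower moments follow by Jensen's inequality. ∎

## References

[1] The source paper, on pattern classification by learning with and without a teacher from dependent patterns. The copy available to us has no title page. We believe it belongs to K. Tanaka's series in *Bull. Math. Statist.*, but have not confirmed this.

[2] C. T. Wolverton and T. J. Wagner, Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory* 15 (1969), 258–265.

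[3] H. Yamato, On the Wolverton and Wagner's asymptotically optimal discriminant function, *Rep. Fac. Sci. Kagoshima Univ. (Math. Phys. Chem.)* 3 (1970), 3–11.

[4] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[5] P. J. Szabłowski, *Extracting information from random data. Applications of laws of large numbers in technical sciences and statistics*, arXiv:1611.03395.

[6] V. Norkin and V. Kirilyuk, Constrained recursive kernel density/regression estimation by stochastic quasi-gradient methods, arXiv:2406.16550.

[7] J. Hoffmann-Jørgensen and G. Pisier, The law of large numbers and the central limit theorem in Banach spaces, *Ann. Probab.* 4 (1976), 587–599.

[8] P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.* 14 (1984), 1–16.

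[9] J. S. Marron and W. Härdle, Random approximations to some measures of accuracy in nonparametric curve estimation, *J. Multivariate Anal.* 20 (1986), 91–113.

[10] E. Giné and R. Nickl, A simple adaptive estimator of the integrated square of a density, *Bernoulli* 14 (2008), 47–61; arXiv:0803.0847.

[11] N. Etemadi, An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete* 55 (1981), 119–122.

[12] Ya. I. Alber, A. N. Iusem and M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Math. Programming* 81 (1998), 23–35.
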